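# LOWER BOUNDS ON THE SIZE OF SEMIDEFINITE RELAXATIONS OF CONVEX QUARTIC OPTIMIZATION PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Laurent proved that no fixed level of the Lasserre hierarchy solves all strongly convex quartic problems on a ball of large dimension. They suggested that the level needed depends on a condition number. [*SIAM J. Optim.* **21**, 824–832, 2011.] We prove a quantitative lower bound for every semidefinite relaxation whose feasible region does not depend on the objective. Fix the number of variables $n\ge 838$. If such a relaxation is exact, or accurate to within $1/\kappa$, for all suitably normalized convex quartics of condition number at most $\kappa$ on the unit ball, then its size is $\Omega(\kappa^{(n-837)/16})$. A Lasserre relaxation of size $O(\kappa^{n/2})$ is exact for these problems. In the worst case the hierarchy is therefore optimal up to a power, which tends to 8 as $n$ grows. The proof also gives an explicit convex semialgebraic set whose semidefinite $\varepsilon$-approximations need size at least a power of $1/\varepsilon$.

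**Key words.** convex polynomial optimization, Lasserre hierarchy, positive semidefinite rank, spectrahedral shadow, sum of squares.

**AMS subject classifications.** 90C22, 90C25, 90C60, 14P10

**1. Convex polynomial optimization and semidefinite relaxations.** Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^n$. We study the problem

$$f_{\min}=\min_{x\in\mathcal B}f(x),\tag{1.1}$$

where $f$ is a convex polynomial of degree at most four.

Let $\mathcal M_t$ be the set of polynomials $\sigma_0+(1-\|x\|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2t$ and $2t-2$. The Lasserre bound [14] of order $t\ge2$ is

$$\rho_t=\sup\{\lambda\mid f-\lambda\in\mathcal M_t\}.$$

Extending a result of Lasserre [15], de Klerk and Laurent [12, Theorem 3.2] proved that $\rho_t=f_{\min}$ for some $t$ if the Hessian of $f$ is positive definite at the minimizer. They also proved that $t$ cannot be bounded in terms of the dimension and the degree [12, Theorem 4.2]. Their examples are the objectives $p+\|x\|^2/k$, where $p$ is a convex form that is not a sum of squares. They proposed the smallest Hessian eigenvalue as the relevant parameter. They also contrasted the hierarchy with the ellipsoid method, whose cost is logarithmic in the inverse accuracy.

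We ask whether another semidefinite relaxation could avoid this behavior. Write $\mathbb S^r_+$ for the cone of real symmetric positive semidefinite matrices of order $r\ge1$. A *spectrahedron of size $r$* is the intersection of $\mathbb S^r_+$ with an affine space. We use the model of Lee, Raghavendra and Steurer [16].

DEFINITION 1.1. *A semidefinite relaxation of size $r$ for a set $\mathcal C$ of polynomials consists of*

1. *a spectrahedron $\mathcal S$ of size $r$;*
2. *a matrix $X(x)\in\mathcal S$ for each $x\in\mathcal B$;*
3. *an affine function $\ell_f$ for each $f\in\mathcal C$, such that $\ell_f(X(x))=f(x)$ for all $x\in\mathcal B$.*

*Its error on $f$ is $f_{\min}-\inf_{\mathcal S}\ell_f$. It is exact on $f$ if the error is zero.*

The maps $x\mapsto X(x)$ and $f\mapsto\ell_f$ are arbitrary. The essential restriction is that one spectrahedron serves all objectives in $\mathcal C$.

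The Lasserre relaxation of order $t$ is an example, with $\mathcal S$ formed from the moment and localizing matrices. Its size is at most $2\binom{n+t}{t}$, and its error is at most $f_{\min}-\rho_t$.

The examples of [12] give no lower bound in this model. They are all solved exactly by the relaxation of size two in which $\mathcal S$ consists of the nonnegative diagonal matrices and $X(x)=\operatorname{diag}(p(x),\|x\|^2)$.

**1.1. The main result.** For $2\le\kappa\le\infty$, let $\mathcal C_\kappa$ be the set of polynomials $f$ of degree at most four with

$$\nabla^2f\succeq\kappa^{-1}I\ \text{ on }\mathbb R^n,\qquad \nabla^2f\preceq I\ \text{ on }\mathcal B.$$

For finite $\kappa$, problem (1.1) with $f\in\mathcal C_\kappa$ satisfies Assumption 1 of [12].

THEOREM 1.2. *Let $n\ge838$. There are $c,C>0$, depending only on $n$, such that the following hold for all $2\le\kappa<\infty$.*

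1. *Every semidefinite relaxation that has error at most $1/\kappa$ on each $f\in\mathcal C_\kappa$ has size at least*
$$c\,\kappa^{(n-837)/16}.$$
2. *Some Lasserre relaxation of size at most $C\kappa^{n/2}$ is exact on $\mathcal C_\kappa$ and has error at most $1/\kappa$ on $\mathcal C_\infty$.*

The contribution of this paper is the first assertion. The second follows from known techniques [7, 10, 20] and is included for comparison. The threshold 838 comes from the 272 variables in Saunderson's convex quartic form that is not a sum of squares [18]. The existence of such forms was first proved by Blekherman [2].

**1.2. Related work.** For the Lasserre hierarchy itself, see [3, 7, 20] for error bounds and Huang [11] for bounds on the order of finite convergence. These results do not restrict other relaxations, and auxiliary variables can give exponential savings. For instance, a Euclidean ball of fixed dimension has lifted polyhedral $\varepsilon$-approximations of size $O(\log(1/\varepsilon))$ [1].

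The closest result is due to Scheiderer [19], who proved that moment bodies need not be projections of spectrahedra. His obstruction comes from the translates of a form that is not a sum of squares, examined at a point where a hypothetical representation is smooth; see also the exposition in [8]. We use these translates too. His theorem concerns exact representations and gives no rate for approximations.

Lee, Raghavendra and Steurer [16] proved that the sum of squares hierarchy is optimal among polynomial-size relaxations of constraint satisfaction problems. There the number of variables tends to infinity. Theorem 1.2 is a counterpart for fixed dimension and increasing accuracy. We know of no earlier lower bound that grows as a power of $1/\varepsilon$ for arbitrary lifted semidefinite approximations of a fixed semialgebraic set.

Our proof has two steps. In Section 3.1 we rule out factorizations in which *both* factors are polynomials of bounded degree, whatever the order of the matrices. In Section 3.2 we use additional variables to smooth both factors of an arbitrary factorization at once.

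**2. Relaxations and positive semidefinite factorizations.** For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm.

We need two standard facts. The first is one direction of the factorization theorem for conic lifts [9].

LEMMA 2.1. *Let $\mathcal S$ be a nonempty spectrahedron of size $r$, and let $\ell$ be an affine function that is nonnegative on $\mathcal S$. Then there is $Q\in\mathbb S_+^{r+1}$ with $\ell(X)=\langle X\oplus1,Q\rangle$ for all $X\in\mathcal S$.*

*Proof.* After restricting to the sum of the ranges of the matrices in $\mathcal S$, we may assume that $\mathcal S$ contains a positive definite matrix. The dual of the program $\inf_{\mathcal S}\ell$ then attains the same value. Hence $\ell(X)=\langle X,\Lambda\rangle+\inf_{\mathcal S}\ell$ on $\mathcal S$ for some $\Lambda\succeq0$. $\square$

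The second fact is a rescaling of the kind used in [4, 16].

LEMMA 2.2. *Let $(P_i)$ and $(Q_j)$ be finite families in $\mathbb S^r_+$ with $\langle P_i,Q_j\rangle\le\Delta$ for all $i,j$. Without changing these inner products, one can arrange that $\operatorname{tr}P_i\le r$ and $\operatorname{tr}Q_j\le\Delta$.*

*Proof.* Compress all matrices to the range of $\sum_iP_i$, padding with zeros at the end. We may thus assume $\sum_iP_i\succ0$.

Let $\Sigma$ maximize the determinant on the convex hull of the $P_i$. Replace $P_i$ by $\Sigma^{-1/2}P_i\Sigma^{-1/2}$ and $Q_j$ by $\Sigma^{1/2}Q_j\Sigma^{1/2}$. The maximizer is now $I$. Differentiating $\log\det((1-s)I+sP_i)$ at $s=0$ gives $\operatorname{tr}P_i\le r$. Since $I$ is a convex combination of the $P_i$, we also have $\operatorname{tr}Q_j\le\Delta$. $\square$

**3. A lower bound for approximate factorizations.** Throughout this section, $p$ is a form of even degree $d=2e$ in $l$ variables that is not a sum of squares. Convexity is not needed here.

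For $a\in\mathcal B$ and $M\in\mathbb R^{l\times n}$ with $\|M\|_{\rm op}\le1$, put

$$p_{M,a}(x)=p(M(x-a)).$$

An *$\varepsilon$-factorization of order $r$* is a choice of matrices $P(x),Q(M,a)\in\mathbb S^r_+$ such that

$$|\langle P(x),Q(M,a)\rangle-p_{M,a}(x)|\le\varepsilon$$

for all such $M,a$ and all $x\in\mathcal B$.

**3.1. The polynomial case.** We use the following classical result.

PROPOSITION 3.1 (see Theorem 7.1 in [6]). *If a real symmetric matrix polynomial in one variable $s$ is positive semidefinite on $\mathbb R$, then it equals $H(s)^TH(s)$ for some real, possibly rectangular, matrix polynomial $H$.*

The degree of $H$ is necessarily at most half that of $H^TH$. In the next theorem, the constant $\eta$ does not depend on the order of the matrices.

THEOREM 3.2. *For every $D$ there is $\eta=\eta(p,D)>0$ with the following property. Let $P,Q$ be symmetric matrix polynomials of the same order and of degree at most $D$, both positive semidefinite on $\mathbb R^l$. Then*

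$$\max_{u,u'\in[-1,1]^l}|\langle P(u),Q(u')\rangle-p(u-u')|\ge\eta.$$

*Proof.* Suppose that the maximum tends to zero along a sequence of pairs $(P,Q)$, possibly of growing order. We suppress the index of the sequence, and write $o(1)$ for terms that tend to zero in Frobenius norm. As the degrees are bounded, $\langle P(u),Q(u')\rangle\to p(u-u')$ uniformly on every compact set. We will construct sums of squares that converge to $p$.

Let $\bar P,\bar Q$ be the averages of $P,Q$ over $[-1,1]^l$. Adding sufficiently small multiples of the identity to $P$ and $Q$, we may assume $\bar P,\bar Q\succ0$. The numbers $\langle\bar P,\bar Q\rangle$ are bounded.

Fix a finite set $\mathcal V\subset\mathbb R^l$ such that forms of degree $d$ are determined by their values on $\mathcal V$. Constants $C$ in this proof depend only on $p$, $D$ and $\mathcal V$.

*Step 1: restriction to a line.* Fix $v\in\mathcal V$. By Proposition 3.1,

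$$P(sv)=H(s)^TH(s),\qquad Q(sv)=G(s)^TG(s),$$

where $H(s)=\sum_iH_is^i$ and $G(s)=\sum_jG_js^j$ have degree at most $D/2$.

On a fixed compact set, a nonnegative polynomial of degree at most $D$ is bounded by a constant times its average over $[-1,1]^l$. Hence $\|H(s)\zeta\|^2\le C\zeta^T\bar P\zeta$ for all vectors $\zeta$ and all $|s|\le1$, and similarly for $G$. Interpolation gives

$$H_i^TH_i\preceq C\bar P,\qquad G_j^TG_j\preceq C\bar Q.\tag{3.1}$$

The polynomial $Z(s,s')=H(s)G(s')^T$ satisfies

$$\|Z(s,s')\|^2=\langle P(sv),Q(s'v)\rangle\longrightarrow p(v)(s-s')^{2e}.$$

Its coefficients $H_iG_j^T$ are therefore bounded in norm. They span a space of dimension at most $(D+1)^2$, which we embed isometrically in $\mathbb R^{(D+1)^2}$. After passing to a subsequence, the images of $Z$ converge to a polynomial map $Z_\infty$ with $\|Z_\infty\|^2=p(v)(s-s')^{2e}$.

Each coordinate of $Z_\infty$ is bounded on $\mathbb R^2$ by a multiple of $|s-s'|^e$. It is thus divisible by $(s-s')^e$, and the quotient is bounded, hence constant. Put $Y=H_eG_0^T$. Comparing coefficients yields

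$$H_iG_0^T=o(1)\ \ (i<e),\qquad Y=(-1)^eH_0G_e^T+o(1),\qquad \|Y\|^2\to p(v).\tag{3.2}$$

We choose one subsequence that works for all $v\in\mathcal V$.

*Step 2: one matrix form for all lines.* Fix $\lambda>0$. Write $P_0=P(0)$ and $Q_0=Q(0)$, and let $P_e$ be the homogeneous part of degree $e$ of $P$. Define

$$S=(P_0+\lambda\bar P)^{-1/2},\qquad T=(Q_0+\lambda\bar Q)^{-1/2},\qquad F(u)=S\,P_e(u)\,Q_0\,T.$$

The entries of $F$ are forms of degree $e$. Thus $\|F(u)\|^2$ is a form of degree $d$ that is a sum of squares.

For $v\in\mathcal V$, put $U=H_0S$ and $V=G_0T$. Both have operator norm at most one, and (3.1) gives $\|H_iS\|_{\rm op}^2\le C/\lambda$. Since $P_e(v)=\sum_{i=0}^eH_{e-i}^TH_i$, the first relation in (3.2) gives

$$F(v)=\sum_{i=0}^e(H_{e-i}S)^T(H_iG_0^T)V=U^TYV+o(1).\tag{3.3}$$

*Step 3: $U$ and $V$ nearly preserve the norm of $Y$.* Because $U$ and $V$ are contractions,

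$$0\le\|Y\|^2-\|U^TYV\|^2\le\operatorname{tr}\big(Y^T(I-UU^T)Y\big)+\operatorname{tr}\big(Y(I-VV^T)Y^T\big).\tag{3.4}$$

Moreover,

$$H_0^T(I-UU^T)H_0=P_0-P_0S^2P_0=\lambda\bar P-\lambda^2\bar PS^2\bar P\preceq\lambda\bar P.$$

In the same way, $G_0^T(I-VV^T)G_0\preceq\lambda\bar Q$.

In the first trace in (3.4), substitute $Y=(-1)^eH_0G_e^T+o(1)$. In the second, substitute $Y=H_eG_0^T$. By (3.1), the sum of the two traces is at most

$$\lambda\langle\bar P,G_e^TG_e\rangle+\lambda\langle H_e^TH_e,\bar Q\rangle+o(1)\le C\lambda+o(1).$$

Together with (3.2) and (3.3), this proves

$$\limsup\big|\,\|F(v)\|^2-p(v)\big|\le C\lambda\qquad(v\in\mathcal V).$$

As $\lambda>0$ is arbitrary, $p$ is a limit of forms of degree $d$ that are sums of squares. The cone of such forms is closed, which contradicts the choice of $p$. $\square$

**3.2. Smoothing both factors.** We now pass from arbitrary factorizations to smooth ones. The construction is related to the use of inner product gadgets for lower bounds on linear programs [13]. The estimate behind it is the Fourier argument showing that random projections of a measure gain regularity; see [17].

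Let $\mathcal Y=[0,1]^k$ and $\mathcal A=[0,1]^{l\times k}$, both with Lebesgue measure. We write $\widehat g(\xi)=\int \exp(-\mathrm i\xi^Tz)g(z)\,dz$.

LEMMA 3.3. *For $\xi\in\mathbb R^l$, define $E_\xi:L^2(\mathcal Y)\to L^2(\mathcal A)$ by*

$$(E_\xi g)(A)=\int_{\mathcal Y}\exp(-\mathrm i\xi^TAy)\,g(y)\,dy.$$

*Then $\|E_\xi\|_{\rm op}^2=\|E_\xi^*\|_{\rm op}^2\le C(1+\|\xi\|)^{-k}$, where $C$ depends only on $k$ and $l$.*

*Proof.* The norm is at most one, since $\mathcal Y$ and $\mathcal A$ have volume one. Let $\xi\ne0$ and choose $j$ with $|\xi_j|\ge\|\xi\|/\sqrt l$. Extending $g$ by zero, we have $(E_\xi g)(A)=\widehat g(A^T\xi)$.

Fix all rows of $A$ except row $j$. By a change of variables and Plancherel's theorem, the integral of $|\widehat g(A^T\xi)|^2$ over row $j$ is at most $(2\pi)^k|\xi_j|^{-k}\|g\|_{L^2}^2$. Now integrate over the other rows. $\square$

In the rest of this section, constants $c,C>0$ depend only on $p$, $n$ and the integer $K$ below. They may change from line to line.

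LEMMA 3.4. *Let $K\ge1$ be an integer, $n\ge3l+4K+2$ and $0<\varepsilon\le1$. Suppose that there is an $\varepsilon$-factorization of order $r$. Then there are continuous, compactly supported maps $P_*,Q_*:\mathbb R^l\to\mathbb S^r_+$ such that*

$$|\langle P_*(z),Q_*(b)\rangle-p(z-b)|\le C\varepsilon\qquad(z,b\in[-1,1]^l),\tag{3.5}$$

$$\int(1+\|\xi\|)^K\|\widehat P_*(\xi)\|\,d\xi\le Cr,\qquad\int(1+\|\xi\|)^K\|\widehat Q_*(\xi)\|\,d\xi\le C.\tag{3.6}$$

*Proof.* Put $k=2K+l+1$, so that $n\ge l+2k$. Let $\mathcal Z=[-k-1,k+1]^l$.

*Step 1: a bounded measurable factorization.* Given $(z,y,w)\in\mathcal Z\times\mathcal Y\times\mathcal Y$ and $(b,A,B)\in\mathcal Z\times\mathcal A\times\mathcal A$, set

$$x=R^{-1}(z,y,w,0),\qquad a=R^{-1}(b,0,0,0),\qquad M=R^{-1}[\,I\ \ A\ \ B\ \ 0\,].$$

For a sufficiently large constant $R$, we always have $x,a\in\mathcal B$ and $\|M\|_{\rm op}\le1$. Also $R^{2d}p_{M,a}(x)=p(z+Ay+Bw-b)$. The given factorization therefore provides matrices in $\mathbb S^r_+$ with

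$$|\langle P(z,y,w),Q(b,A,B)\rangle-p(z+Ay+Bw-b)|\le C\varepsilon.\tag{3.7}$$

Partition each of the two parameter boxes into finitely many boxes of diameter at most $\varepsilon$. On each small box, replace $P$ or $Q$ by its value at one point. The polynomial in (3.7) is Lipschitz on the parameter boxes, so (3.7) persists with a larger $C$.

Now $P$ and $Q$ are measurable and take finitely many values. By Lemma 2.2 we may assume

$$\|P\|\le r,\qquad\|Q\|\le C.\tag{3.8}$$

Extend both maps by zero when their first argument lies outside $\mathcal Z$.

*Step 2: averaging.* For $A\in\mathcal A$ and $w\in\mathcal Y$, define

$$P_{A,w}(z)=\int_{\mathcal Y}P(z-Ay,y,w)\,dy,\qquad Q_{A,w}(b)=\int_{\mathcal A}Q(b+Bw,A,B)\,dB.$$

These maps are bounded, compactly supported and positive semidefinite. If $z,b\in[-1,1]^l$, then $z-Ay$ and $b+Bw$ lie in $\mathcal Z$, and

$$(z-Ay)+Ay+Bw-(b+Bw)=z-b.$$

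Integrating (3.7) over $y$ and $B$ shows that $P_{A,w},Q_{A,w}$ satisfy (3.5), for every choice of $(A,w)$.

*Step 3: choice of $(A,w)$.* Let $\widehat P,\widehat Q$ denote the Fourier transforms in the first argument. Then

$$\widehat P_{A,w}(\xi)=\int_{\mathcal Y}\exp(-\mathrm i\xi^TAy)\,\widehat P(\xi,y,w)\,dy,$$

$$\widehat Q_{A,w}(\xi)=\int_{\mathcal A}\exp(\mathrm i\xi^TBw)\,\widehat Q(\xi,A,B)\,dB.$$

For fixed $w$, the first expression is $E_\xi$ applied entrywise to $\widehat P(\xi,\cdot,w)$ and evaluated at $A$. For fixed $A$, the second is $E_\xi^*$ applied entrywise to $\widehat Q(\xi,A,\cdot)$ and evaluated at $w$. Lemma 3.3, Plancherel's theorem and (3.8) give

$$\int_{\mathcal A\times\mathcal Y}\int_{\mathbb R^l}(1+\|\xi\|)^k\Big(r^{-2}\|\widehat P_{A,w}(\xi)\|^2+\|\widehat Q_{A,w}(\xi)\|^2\Big)\,d\xi\,dA\,dw\le C.$$

Choose $(A,w)$ for which the inner integral is at most $C$. The function $(1+\|\xi\|)^{2K-k}=(1+\|\xi\|)^{-l-1}$ is integrable on $\mathbb R^l$. The Cauchy–Schwarz inequality therefore gives (3.6) for $P_{A,w}$ and $Q_{A,w}$.

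By Fourier inversion, these two maps agree almost everywhere with continuous maps $P_*$ and $Q_*$. Positive semidefiniteness and (3.5) carry over by continuity. $\square$

**3.3. The general case.** On a small scale, the smooth factors are close to polynomials, to which Theorem 3.2 applies.

THEOREM 3.5. *Let $p$ be a form of even degree $d$ in $l$ variables that is not a sum of squares. Let $K>d$ be an integer and let $n\ge3l+4K+2$. There is $c>0$ such that, for every $\varepsilon>0$, every $\varepsilon$-factorization has order*

$$r\ge c\,\varepsilon^{-(K-d)/d}.$$

*Proof.* Since $r\ge1$, it suffices to treat small $\varepsilon$. Take $P_*,Q_*$ from Lemma 3.4. Write $\widehat P_*=J_1+\mathrm iJ_2$, with $J_1,J_2$ real symmetric. Then

$$P_*(z)=(2\pi)^{-l}\int\big(\cos(\xi^Tz)J_1(\xi)-\sin(\xi^Tz)J_2(\xi)\big)\,d\xi.$$

Let $\Pi(z)$ be the matrix polynomial obtained by replacing cosine and sine by their Taylor polynomials of degree at most $K-1$. With $|J|=(J^2)^{1/2}$, put

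$$W=\int\|\xi\|^K\big(|J_1(\xi)|+|J_2(\xi)|\big)\,d\xi.$$

By (3.6), these integrals converge and $\|W\|\le Cr$. Both scalar Taylor remainders are at most $\|\xi\|^K\|z\|^K$ in absolute value. Hence, for every $z\in\mathbb R^l$,

$$P_*(z)-\Pi(z)\preceq\|z\|^KW,\qquad\|P_*(z)-\Pi(z)\|\le Cr\|z\|^K.$$

For $0<\delta\le1$, define

$$\widetilde P(u)=\Pi(\delta u)+\delta^K(1+\|u\|^{2K})W.$$

This is a matrix polynomial of degree at most $2K$. It satisfies $\widetilde P(u)\succeq P_*(\delta u)\succeq0$ on all of $\mathbb R^l$. On $[-1,1]^l$ we have $\|\widetilde P(u)-P_*(\delta u)\|\le Cr\delta^K$.

The same construction gives a positive semidefinite matrix polynomial $\widetilde Q$ with $\|\widetilde Q(u)-Q_*(\delta u)\|\le C\delta^K$ on $[-1,1]^l$. By (3.6), we also have $\|P_*\|\le Cr$ and $\|Q_*\|\le C$. From (3.5) and the homogeneity of $p$, we obtain a constant $C_1$ such that

$$|\langle\widetilde P(u),\widetilde Q(u')\rangle-\delta^dp(u-u')|\le C_1(\varepsilon+r\delta^K)\qquad(u,u'\in[-1,1]^l).$$

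Apply Theorem 3.2 to $\delta^{-d}\widetilde P$ and $\widetilde Q$, with $\eta=\eta(p,2K)$. It gives

$$\eta\,\delta^d\le C_1(\varepsilon+r\delta^K).$$

Choose $\delta^d=2C_1\varepsilon/\eta$, which is at most one for small $\varepsilon$. Then $r\ge\varepsilon\delta^{-K}=c\,\varepsilon^{1-K/d}$. $\square$

For $d=4$ we may take $K=\lfloor(n-3l-2)/4\rfloor\ge(n-3l-5)/4$. Thus, for $n\ge3l+22$, every $\varepsilon$-factorization has order

$$r\ge c\,\varepsilon^{-(n-3l-21)/16}.\tag{3.9}$$

**4. Complexity results.** In this section, all constants depend only on $n$.

**4.1. Arbitrary relaxations of convex problems.** We apply (3.9) to the following form.

THEOREM 4.1 (Saunderson [18]). *There is a convex form of degree four in 272 variables that is not a sum of squares.*

*Proof of Theorem 1.2, part 1.* Let $p$ be this form, scaled so that $\nabla^2p(z)\preceq I/2$ for $\|z\|\le2$. It is nonnegative, because it is convex and even and vanishes at the origin.

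For $\|M\|_{\rm op}\le1$ and $a\in\mathcal B$, consider

$$f(x)=p_{M,a}(x)+\frac1{2\kappa}\|x-a\|^2.$$

Then $f\in\mathcal C_\kappa$ and $f_{\min}=0$. Also $0\le f-p_{M,a}\le2/\kappa$ on $\mathcal B$.

Suppose that a relaxation of size $r$ has error at most $1/\kappa$ on all these objectives. Then $\ell_f+1/\kappa$ is nonnegative on $\mathcal S$. By Lemma 2.1, there is $Q(M,a)\in\mathbb S_+^{r+1}$ with

$$f(x)+1/\kappa=\langle X(x)\oplus1,Q(M,a)\rangle\qquad(x\in\mathcal B).$$

This is a $(3/\kappa)$-factorization of order $r+1\le2r$. Now use (3.9) with $l=272$, for which $3l+21=837$. $\square$

REMARK 4.1. *These objectives attain their global minimum in $\mathcal B$. The same lower bound therefore holds when the feasible set in (1.1) and Definition 1.1 is any compact set containing $\mathcal B$.*

**4.2. Comparison with the Lasserre hierarchy.** The upper bound combines the Hessian representation of Helton and Nie [10] with the kernel method of Fang and Fawzi [7]. The resulting error estimate on the ball is due to Slot [20]. We give the argument for completeness.

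LEMMA 4.2 (cf. [7]). *There is a constant $C_2$ with the following property. Let $G$ be a symmetric matrix polynomial of degree at most two, with $C_2t^{-2}I\preceq G\preceq I$ on $\mathcal B$. Then $G=G_0+(1-\|x\|^2)G_1$, where $G_0$ and $G_1$ are sums of terms $H^TH$ with $\deg H\le t$ and $\deg H\le t-1$, respectively.*

*Proof.* By enlarging $C_2$ we may assume that $t$ is large. Regard $G$ as a function of $\omega=(x_0,x)$ on the unit sphere of $\mathbb R^{n+1}$. There is a univariate polynomial $h$ of degree at most $t$ with

$$\int h(\omega^T\omega')^2\,d\omega'=1,\qquad\int(1-\omega^T\omega')\,h(\omega^T\omega')^2\,d\omega'=O(t^{-2}).$$

For example, normalize the Jackson kernel $h(\cos\phi)=(\sin(j\phi/2)/\sin(\phi/2))^{2n+2}$, with $j=\lfloor t/(n+1)\rfloor$.

By the Funk–Hecke formula, the operator with kernel $h(\omega^T\omega')^2$ has eigenvalues $1-O(t^{-2})$ on spherical harmonics of degree at most two. Therefore

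$$G(x)=\int h(\omega^T\omega')^2\,G'(\omega')\,d\omega'$$

for a matrix polynomial $G'$ with $\|G'-G\|_{\rm op}=O(t^{-2})$ on the sphere. If $C_2$ is large, then $G'\succeq0$ on the sphere.

A positive cubature rule replaces the integral by a finite sum. Using $x_0^2=1-\|x\|^2$, write $h(\omega^T\omega')=h_0(x)+x_0h_1(x)$ at each node $\omega'$. Averaging over the two signs of $x_0$ replaces its square by $h_0^2+(1-\|x\|^2)h_1^2$. This gives the identity on $\mathcal B$, hence on $\mathbb R^n$. $\square$

*Proof of Theorem 1.2, part 2.* Let $f\in\mathcal C_\infty$ have a minimizer $a$ on $\mathcal B$. There is $\mu\ge0$ with $\nabla f(a)=-2\mu a$ and $\mu(1-\|a\|^2)=0$. Taylor's formula gives

$$f(x)-f_{\min}=\mu(1-\|x\|^2)+\mu\|x-a\|^2+(x-a)^TG(x)(x-a),$$

where $G(x)=\int_0^1(1-s)\nabla^2f(a+s(x-a))\,ds$. On $\mathcal B$ we have $0\preceq G\preceq I/2$. Take $t=\lceil2\sqrt{C_2\kappa}\,\rceil$.

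If $f\in\mathcal C_\kappa$, then $G\succeq I/(2\kappa)$. Lemma 4.2 then gives $f-f_{\min}\in\mathcal M_{t+1}$.

For general $f\in\mathcal C_\infty$, apply the lemma to $G+I/(4\kappa)$. Since

$$4-\|x-a\|^2=\|x+a\|^2+2(1-\|x\|^2)+2(1-\|a\|^2),$$

we obtain $f-f_{\min}+1/\kappa\in\mathcal M_{t+1}$. The relaxation of order $t+1$ has size $O(\kappa^{n/2})$. $\square$

COROLLARY 4.3. *Let $n\ge838$ and $0<\varepsilon\le1/2$. If some semidefinite relaxation of size $r$ has error at most $\varepsilon$ on all of $\mathcal C_\infty$, then so does a Lasserre relaxation of size at most $Cr^{8n/(n-837)}$. The same statement holds for exactness on $\mathcal C_\kappa$, for each finite $\kappa\ge2$.*

*Proof.* Combine the two parts of Theorem 1.2, taking $\kappa=1/\varepsilon$ for the first statement. $\square$

**4.3. The Turing model.** The lower bound in [12] is stated in the real number model. Our bound also gives exponential growth in the bit size, for every relaxation.

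COROLLARY 4.4. *Let $n\ge838$ and let $L$ be sufficiently large. Suppose that a semidefinite relaxation is exact on all strongly convex quartics with rational coefficients of total bit size at most $L$. Then its size is at least $2^{cL}$.*

*Proof.* We may take the form $p$ of Theorem 4.1 to be rational. Indeed, for small $\gamma>0$, the form $p+\gamma\|z\|^4$ is not a sum of squares and has a positive definite Hessian on the unit sphere. Both properties survive small changes of the coefficients.

Given $M$ and $a$, round their entries toward zero to multiples of $2^{-j}$, obtaining $M'$ and $a'\in\mathcal B$. The polynomial

$$f(x)=p(M'(x-a'))+2^{-j}\|x-a'\|^2$$

is strongly convex, has minimum zero, and has bit size at most $Cj$. It differs from $p_{M,a}$ by at most $C2^{-j}$ on $\mathcal B$.

Take $j=\lfloor L/C\rfloor$. By Lemma 2.1, an exact relaxation of size $r$ gives a $C2^{-j}$-factorization of order $r+1$. Now apply (3.9). $\square$

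**4.4. Approximation of moment bodies.** Without convexity of the objectives, far fewer variables suffice. Consider the compact convex semialgebraic set

$$\mathcal K_n=\operatorname{conv}\{(x^\alpha)_{|\alpha|\le4}\mid x\in\mathcal B\}.$$

Scheiderer's theorem [19] shows that, in the range below, it is not an affine image of a spectrahedron. We obtain a quantitative version.

COROLLARY 4.5. *Let $n\ge34$ and $\varepsilon>0$. If an affine image of a spectrahedron of size $r$ is within Hausdorff distance $\varepsilon$ of $\mathcal K_n$, then $r\ge c\,\varepsilon^{-(n-33)/16}$.*

*Proof.* Use the Choi–Lam form [5]

$$p=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4,$$

which is nonnegative and is not a sum of squares.

Let $\pi(\mathcal S)$ be the affine image. For $x\in\mathcal B$, choose $X(x)\in\mathcal S$ such that $\pi(X(x))$ is within $2\varepsilon$ of $(x^\alpha)_{|\alpha|\le4}$. The coefficients of $p_{M,a}$ define a linear functional of norm at most $C$. This functional is nonnegative on $\mathcal K_n$, hence at least $-C\varepsilon$ on $\pi(\mathcal S)$.

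Lemma 2.1 now gives a $3C\varepsilon$-factorization of order $r+1$. Apply (3.9) with $l=4$. $\square$

REMARK 4.2. *For $n\ge34$ and an integer $q\ge1$, consider the polytope*

$$\operatorname{conv}\{(x^\alpha)_{|\alpha|\le4}\mid x\in\mathbb Z^n,\ \|x\|\le q\}.$$

*It has $O(q^n)$ vertices, and a diagonal scaling brings it within Hausdorff distance $O(1/q)$ of $\mathcal K_n$. Every semidefinite lift of it therefore has size $\Omega(q^{(n-33)/16})$. These are explicit polytopes of bounded dimension whose semidefinite extension complexity is at least a power of the number of vertices. The existence of polygons with this property was shown in [4] by counting.*

**5. Conclusion and summary.** The dependence on conditioning that de Klerk and Laurent observed for the Lasserre hierarchy is shared by all semidefinite relaxations in the sense of Definition 1.1. In every fixed dimension $n\ge838$, the size needed for convex quartics on the ball grows as a power of the condition number, or of the inverse accuracy. The exponent grows linearly in $n$ (Theorem 1.2). In particular, no such family of relaxations has size polylogarithmic in the inverse accuracy, whereas the cost of the ellipsoid method is logarithmic.

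Two questions remain open here. We have only located the optimal exponent between $(n-837)/16$ and $n/2$. We also do not know the smallest dimension in which a power lower bound holds for convex objectives. By (3.9), a convex quartic form in $l$ variables that is not a sum of squares would replace 838 by $3l+22$.

## REFERENCES

[1] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26**, 193–205, 2001.

[2] G. Blekherman. Convex forms that are not sums of squares. arXiv:0910.0656, 2009.

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[4] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* **153**, 179–199, 2015.

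[5] M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. *Math. Ann.* **231**, 1–18, 1977.

[6] M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.* **171**, 1–26, 1980.

[7] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* **190**, 331–360, 2021.

[8] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Review* **64**, 866–918, 2022.

[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264, 2013.

[10] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.* **122**, 21–64, 2010.

[11] L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930, 2026.

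[12] E. de Klerk and M. Laurent. On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems. *SIAM J. Optim.* **21**, 824–832, 2011.

[13] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. 49th ACM STOC*, 590–603, 2017.

[14] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11**, 796–817, 2001.

[15] J. B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. *SIAM J. Optim.* **19**, 1995–2014, 2009.

[16] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM STOC*, 567–576, 2015.

[17] P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

[18] J. Saunderson. A convex form that is not a sum of squares. *Math. Oper. Res.* **48**, 569–582, 2023.

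[19] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2**, 26–44, 2018.

[20] L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM J. Optim.* **32**, 2612–2635, 2022.
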